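# Global Average Treatment Effects from a Fixed Split and Aggregate Data: A Sharp Threshold and Minimax Rates under Latent Market Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Online platforms often split their users once into two groups, retain only group-level time series, and ask what would happen if everyone were treated. The answer, the Global Average Treatment Effect (GATE), depends on how demand and supply respond to each other. These responses are not randomized, and unrecorded market shocks confound them. We determine when they can be learned nonetheless. We model the aggregates as a stable diffusion whose drift is an unknown nonlinear function of the state and of calendar time, so that no two days need share the same dynamics. If the drift has smoothness $\beta$ in time, the GATE can be estimated uniformly consistently if and only if $\beta>1/2$. No instrument, proxy, stationarity or variation in the treated fraction is required. For linear varying coefficient dynamics, observed for $n$ days in $m$ intervals per day, the minimax risk has exact order
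$$n^{-(2\beta-1)/(4\beta+1)}+m^{-\min(2\beta-1,\ \beta+2)}.$$

## 1 Introduction

In an individualized randomized experiment (IRE), each user keeps one randomly assigned policy for the whole study. When the users share a pool of suppliers, the difference between the groups is a biased estimate of the effect of full deployment (Johari et al., 2022). Yu et al. (2026) asked whether this effect, the GATE, can be recovered from the records a ridesharing platform actually has: each group's average outcome and demand, and the common supply, over short time intervals.

They fit a varying coefficient decision process (VCDP) by least squares and extrapolate it to full treatment and full control. This paper studies what such records can reveal when the treated fraction never changes and the market is driven by persistent shocks that nobody measures.

**Challenges.** The first difficulty is the fixed split. The state equation of Yu et al. (2026) contains the term $\gamma_{0,C}+f\gamma_{1,C}$, where $f$ is the treated fraction. If $f$ is constant, only this sum is determined by the data, whereas their GATE formula needs its values at $f=0$ and $f=1$. Interference must therefore be learned from natural fluctuations in total demand.

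The second difficulty is that these fluctuations are confounded. Weather, traffic and competitors move demand and supply together, and may also change how one responds to the other.

The third difficulty is that the shocks cannot be estimated and removed. They evolve as fast as the market adjusts, and every day brings new ones. Even a continuous record of a day carries only finite information about that day's drift.

**Contributions.** We work with a continuous-time counterpart of the VCDP in which interference passes through market totals.

(i) **Identification.** The drift may be an arbitrary stable random field. If its smoothness in time exceeds $1/2$, the law of the aggregates determines the law of the whole field (Theorem 3.4). The shocks need not be additive, finite-dimensional, Markov or independent across days.

(ii) **A sharp threshold.** One experiment yields a uniformly consistent estimate of the GATE exactly when $\beta>1/2$ (Theorem 5.1). At $\beta=1/2$, two markets can generate identically distributed data and have GATEs of opposite signs.

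(iii) **Minimax rates.** For linear varying coefficient dynamics, we give an estimator and a matching lower bound, jointly in the number of days and the degree of time aggregation, with no logarithmic gap (Theorem 5.2).

### 1.1 Related Work

**A/B testing under interference.** Existing methods typically obtain extra variation by design. Examples are switchbacks (Hu and Wager, 2022; Luo et al., 2024), changes in the treated fraction (Shirani and Bayati, 2024), and price perturbations (Munro et al., 2025). Farias et al. (2022) and Johari et al. (2025) use a fresh assignment at every step. The latter allow arbitrary nonstationarity, but their estimator targets a first-order approximation to the GATE, with an error that need not vanish as the experiment lengthens.

**Confounded decision processes.** Policy values have been identified using mediators (Shi et al., 2022), instruments (Xu et al., 2023), and confounders that separate into unit and time components (Bian et al., 2023; Yu et al., 2024). The closest continuous-time work is Pennig et al. (2026). They use an instrument to remove an additive confounder that is itself a diffusion. Such a confounder has $\beta=1/2$, which is exactly where our results show additional information to be necessary.

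**Smooth confounders.** The idea of exploiting a confounder's smoothness is familiar in spatial statistics (Paciorek, 2010). Datta and Stein (2025) and Huang (2026) give sharp conditions for estimating a static regression slope. Autoregressions with unknown trends are studied by Hall and Van Keilegom (2003) and Wei et al. (2021), whose guarantees require the trend to vary little relative to the dynamics. We assume no such separation of time scales.

**Tools.** Our proofs use the Onsager–Machlup functional (Ikeda and Watanabe, 1989). The invariance of certain drift characteristics under Doob transforms comes from the theory of reciprocal diffusions (Krener, 1988; Clark, 1991). That theory compares individual diffusions. We recover the *distribution* of the invariants from an arbitrary mixture, by a random splicing argument that produces the exponent $1/2$. The passage from identification to estimation uses convex duality in the spirit of Donoho and Liu (1991).

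## 2 Problem Formulation

**Data.** Time is measured in days, and the experiment occupies $[0,n]$. A fixed fraction $f_1=f\in(0,1)$ of users is treated, and $f_0=1-f$. For group $a\in\{0,1\}$, let $Z_a=(Y_a,D_a)$ contain the per-user outcome rate $Y_a\in\mathbb R$ and a demand vector $D_a$. Let $S$ be the supply vector, and put
$$X=(Z_1,Z_0,S)\in\mathbb R^p,\qquad \bar Z=f_1Z_1+f_0Z_0 .$$
We observe only the $nm$ interval averages $m\int_{(j-1)/m}^{j/m}X_t\,dt$. The aggregates follow
$$dX_t=b(t,X_t)\,dt+\Sigma(t)^{1/2}dW_t. \tag{1}$$
We call $\mathcal E=(X_0,\Sigma,b)$ the *environment*. It is unknown, may be random, and is independent of the Brownian motion $W$. For example, $b(t,x)=g(x,U_t)$ is allowed, with an unknown function $g$ and a latent process $U$ of any dimension.

**Objective.** Let $Y^a$ be the outcome if all users receive policy $a$ in the same environment. The estimand is the average daily effect over the experimental period,
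$$\mathrm{GATE}=\frac1n\int_0^n\mathbb E\{Y^1(t)-Y^0(t)\mid\mathcal E\}\,dt .$$
We also wish to test $H_0:\mathrm{GATE}\le0$. For a class $\mathcal M$ of laws of $\mathcal E$, the minimax risk is
$$R_{n,m}(\mathcal M)=\inf_{\widehat\tau}\sup_{\mathcal M}\mathbb E|\widehat\tau-\mathrm{GATE}|,$$
where $\widehat\tau$ ranges over functions of the interval averages.

## 3 Identification

Fix a constant $K$, taken sufficiently large given $\beta$, $f$ and $p$.

**Assumption 3.1 (Interference through market totals).** The drift of $Z_a$ is $\mu_a(t,Z_a,\bar Z,S)$ and the drift of $S$ is $\nu(t,\bar Z,S)$. Deployment does not alter these functions. Thus, under policy $a$ for all users, $X^a=(Z^a,S^a)$ is a diffusion started at $(Z_a(0),S(0))$ with drift
$$b^a(t,z,s)=\big(\mu_a(t,z,z,s),\ \nu(t,z,s)\big).$$
Its noise covariance is a known continuous function of $\Sigma(t)$.

**Assumption 3.2 (Stability and regularity).** Each $g\in\{b,b^0,b^1\}$ satisfies
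$$\{g(t,x)-g(t,y)\}\cdot(x-y)\le-|x-y|^2/K .$$
The field $b$ is jointly continuous, and $b,\nabla b,\nabla^2b$ are $K$-Lipschitz in $x$. The matrix $\Sigma(t)$ is $K$-Lipschitz in $t$, with eigenvalues in $[1/K,K]$.

Write $\|g\|_*=\sup_x|g(x)|/(1+|x|)$, and let $\|\xi\|_{\psi_2}=\sup_{k\ge1}k^{-1/2}(\mathbb E|\xi|^k)^{1/k}$ be the sub-Gaussian norm.

**Assumption 3.3 (Smoothness $\beta\in(0,1]$ in time).** We have $\mathbb E|X_0|^4\le K^4$ and, for all $t,u\ge0$,
$$\big\|\,\|b(t,\cdot)\|_*\big\|_{\psi_2}\le K,\qquad \big\|\,\|b(t,\cdot)-b(u,\cdot)\|_*\big\|_{\psi_2}\le K|t-u|^\beta .$$

Let $\mathcal M_\beta$ be the class of laws satisfying these assumptions.

Assumption 3.1 is the exclusion restriction that connects the experiment to deployment. It says that $b^a$ is read off from $b$ on the diagonal $Z_1=Z_0$. Its covariance condition permits, for instance, rescaling a group's sampling noise to the full population.

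Assumption 3.2 is a nonlinear analogue of the contraction condition in Yu et al. (2026). Some condition of this kind is needed. Brownian motion from zero with a constant latent $N(0,1)$ drift has the same law as the solution of $dX_t=X_t(1+t)^{-1}dt+dW_t$, although only the second system has feedback.

Assumption 3.3 replaces the absence of unmeasured confounding. It covers every deterministic environment obeying the stated Hölder bounds. Since $\mathcal E$ is independent of $W$, the latent shocks are external: hidden states that react to the market's own noise are not covered.

**Theorem 3.4.** *Let $\beta>1/2$. If two laws in $\mathcal M_\beta$ induce the same law of $(X_t)_{t\ge0}$, then they are equal. In particular, they induce the same law of the GATE for every $n$.*

The proof compares the probabilities of following nearby paths. Switching rapidly and at random among several paths turns these probabilities into a joint Laplace transform of functionals of $b$. Switching at intervals of length $\Delta$ creates an error of order $\Delta^{2\beta-1}$, which explains the threshold. The functionals determine $b$ up to a Doob transform, and stability excludes every nontrivial such transform. Details are in Appendix A.1.

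## 4 A Varying Coefficient Model for the Outcome and State Variables

To obtain rates, we consider
$$b(t,x)=B(t)x+U(t). \tag{2}$$
The feedback matrix $B$ depends on the time of day. The latent process $U$ contains all intercepts, direct treatment effects and market shocks. It may differ between the groups and be arbitrarily dependent across coordinates and days.

For $\beta>1/2$, let $\mathcal L_\beta$ consist of the models (2) that satisfy Assumptions 3.1–3.2 and the following conditions.

- The parameter $\theta=(B,\Sigma)$ is deterministic, $\Sigma$ is constant, and $B$ is $1$-periodic with $\|B\|_{C^s}\le K$, where $s=\lceil6\beta\rceil$.
- We have $\mathbb E|X_0|^4\le K^4$, and $t\mapsto U(t)\in L^4(\mathbb P)$ has Hölder $C^\beta$ norm at most $K$. That is, its derivatives through order $\lceil\beta\rceil-1$ are bounded, and the last is Hölder with exponent $\beta-\lceil\beta\rceil+1$.

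Let $\Theta$ be the set of admissible $\theta$. Write $\Phi(t,u)$ for the transition matrix of $\dot x=Bx$ from time $u$ to time $t$. Let $B^a$ be the linear part of $b^a$, with transition matrix $\Phi^a$. Let $B_a^\times$ be the block of $B$ with rows $(Z_a,S)$ and columns $Z_{1-a}$. Finally, $e_Y$ denotes the unit vector selecting the outcome.

**Proposition 4.1.** *Define the periodic functions*
$$\psi_a(t)=\int_t^\infty\Phi^a(u,t)^\top e_Y\,du,\qquad w_B=e_Y+(B_1^\times)^\top\psi_1+(B_0^\times)^\top\psi_0 .$$
*Uniformly over $\mathcal L_\beta$,*
$$\mathrm{GATE}=\frac1n\int_0^nw_B(t)^\top\{Z_1(t)-Z_0(t)\}\,dt+O_{L^2}(n^{-1/2}). \tag{3}$$
*Of the conditions on $U$, only $\sup_t\mathbb E|U(t)|^2\le K^2$ is needed.*

The term $e_Y$ gives the ordinary difference in means, and the other two terms correct for interference. The shocks do not appear in the weight $w_B$. Their effect is to make $B$ hard to estimate.

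## 5 Estimation and Inference

**Estimation in the general model.** Theorem 3.4 concerns the law of the data, but a platform sees one nonstationary trajectory. We bridge this gap by showing that a single bounded statistic of a finite window is nearly unbiased in *every* environment. Averaging it over successive windows gives the main result.

**Theorem 5.1.** *Let $\beta\in(0,1]$.*

*(i) If $\beta>1/2$, then for every $\eta>0$ there are an integer $T$ and a bounded function $F$ of a $T$-day path such that*
$$\sup_{\mathcal M_\beta}\mathbb E\Big|\frac1n\sum_{d=0}^{n-T}F\big(X^{(m)}_{d+\cdot}\big)-\mathrm{GATE}\Big|\le\eta+C_\eta(n^{-1/2}+m^{-1/2}).$$
*Here $X^{(m)}$ is the step function of interval averages. Hence $R_{n,m}(\mathcal M_\beta)\to0$ as $\min(n,m)\to\infty$.*

*(ii) If $\beta\le1/2$, then $\mathcal M_\beta$ contains two laws under which $X$ has the same distribution and the GATE converges to nonzero constants of opposite signs. Hence $\liminf_n\inf_mR_{n,m}(\mathcal M_\beta)>0$.*

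The function $F$ depends only on $\eta$ and the class. It is obtained by duality, and we claim neither a closed form nor a rate for it.

**Estimation in the varying coefficient model.** Here we can be explicit. The noise $W$ creates a kink in the covariance of $X$ along the diagonal, equal to $-(t-u)_+H_\theta(t,u)$, where
$$H_\theta(t,u)=\int_0^1\Phi(t,v_\lambda)\,\Sigma\,\Phi(u,v_\lambda)^\top d\lambda,\qquad v_\lambda=u+\lambda(t-u).$$
We isolate the kink with filters that suppress smooth functions.

Put $r=\lceil\beta\rceil+1$. Let $\mathcal W$ be the space of compactly supported functions on $[0,\infty)$ that are constant between consecutive integers and orthogonal to polynomials of degree below $r$. By Lemma A.1, we can fix $k_0,k_1,k_2\in\mathcal W\otimes\mathcal W$, supported in some $[0,\ell_0]^2$ with $\ell_0$ an integer, such that
$$\iint k_l(x,y)(x-y)_+\,x^iy^j\,dx\,dy=\mathbf 1\{(i,j)=(l,0)\}\qquad(i+j\le2). \tag{4}$$

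Set $\epsilon=\lceil mn^{-1/(4\beta+1)}\rceil/m$, $n'=n-\ell_0$, and $\underline t=\epsilon\lfloor t/\epsilon\rfloor$ for $t\in[0,1)$. The empirical and model moments are
$$\widehat h_l(t)=-\frac{(l+1)!}{n'\epsilon^{l+1}}\sum_{d=0}^{n'-1}\iint k_l(x,y)\,X_{d+\underline t+\epsilon x}X_{d+\underline t+\epsilon y}^\top\,dx\,dy,$$
$$h^\theta_l(t)=\frac{(l+1)!}{\epsilon^{l}}\iint k_l(x,y)(x-y)_+H_\theta(\underline t+\epsilon x,\underline t+\epsilon y)\,dx\,dy .$$
Since $\epsilon$ is a multiple of $1/m$, the empirical moments use only the observed averages. With $\|\cdot\|_2$ the $L^2[0,1]$ norm, define
$$\|h\|_\diamond=\|h_0\|_2+\|h_1\|_2+\Big\|\int_0^\cdot h_2\Big\|_2+\Big|\int_0^1h_2\Big| .$$

Estimation has two steps. First, choose $\widehat\theta=(\widehat B,\widehat\Sigma)\in\Theta$ to minimize $\|\widehat h-h^\theta\|_\diamond$ to within $1/n$.

Second, note that $I(t)=\int_0^t(Z_1-Z_0)$ is observed at the multiples of $1/m$. On each interval, interpolate it by a polynomial of degree $r$ through $r+1$ consecutive grid points that include both endpoints. Call the result $\widetilde I$, and set
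$$\widehat{\mathrm{GATE}}=\frac1n\int_0^nw_{\widehat B}(t)^\top d\widetilde I(t).$$

**Theorem 5.2.** *Let $\beta>1/2$ and*
$$\rho_{n,m}=n^{-(2\beta-1)/(4\beta+1)}+m^{-\min(2\beta-1,\ \beta+2)}.$$
*There are constants $c,C,n_0>0$, depending only on $\beta,K,f,p$, such that for all $n\ge n_0$ and $m\ge1$,*
$$c\rho_{n,m}\le R_{n,m}(\mathcal L_\beta)\le\sup_{\mathcal L_\beta}\mathbb E|\widehat{\mathrm{GATE}}-\mathrm{GATE}|\le C\rho_{n,m}.$$

The first term is the cost of confounding. It equals $n^{-1/5}$ for Lipschitz shocks, and its exponent approaches $1/2$ as $\beta$ grows. The second term is the cost of time aggregation, and additional days cannot reduce it. For $\beta\le3$, it is necessary and sufficient to have $m\gtrsim n^{1/(4\beta+1)}$ for aggregation to leave the rate unchanged.

**Inference.** By Markov's inequality, $\widehat{\mathrm{GATE}}\pm C\rho_{n,m}/\alpha$ covers the GATE with probability at least $1-\alpha$, uniformly over $\mathcal L_\beta$. Rejecting $H_0$ when this interval lies above zero therefore produces a false rejection with probability at most $\alpha$. Theorem 5.1(i) similarly gives shrinking intervals over $\mathcal M_\beta$. These intervals are conservative and require $\beta$ and $K$. We make no claim about their length in experiments lasting a few weeks.

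## 6 An Example

The following pair of markets underlies the lower bounds. We use the convention that a spectral density $g$ corresponds to the covariance $(2\pi)^{-1}\int e^{i\omega t}g(\omega)\,d\omega$.

**Example 6.1 (Identical data, opposite decisions).** Take $X=(Y_1,D_1,Y_0,D_0,S)$, padding the vectors below with zeros if there are more coordinates. Put
$$z_*=(f_1,f_1,f_0,f_0,0)^\top,\qquad B_\vartheta=-\vartheta I+z_*e_S^\top+e_Sz_*^\top,\qquad\vartheta\in[3,4],$$
where $e_S$ selects supply. Consider the stationary solution of
$$dX_t=\{B_\vartheta(X_t-\bar x)+u(t)\}\,dt+dW_t .$$
Supply responds to $\bar Y+\bar D$. Group $a$ responds to supply with the numerical coefficient $f_a$, which stays fixed under deployment. The matrices $B_\vartheta+\vartheta I$ and $B_\vartheta^a+\vartheta I$ have norm at most $\sqrt2$, so Assumptions 3.1–3.2 hold.

Let $(\Delta_Y,\Delta_D)$ be the between-group difference in the mean $\bar x$. Solving the steady-state equations gives $\psi_a^\top e_S=f_a/(\vartheta^2-2f_a)$. If $u$ is centered with bounded spectral density, (3) yields
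$$\mathrm{GATE}=\Delta_Y+\chi(\vartheta)(\Delta_Y+\Delta_D)+O_{L^2}(n^{-1/2}),\qquad\chi(\vartheta)=\sum_{a}\frac{f_0f_1}{\vartheta^2-2f_a}.$$
For $\delta\in(0,1]$, choose a bounded $\bar x$ with $\Delta_Y=-\chi(3+\delta/2)$ and $\Delta_D=1-\Delta_Y$.

Market P has $\vartheta=3$ and $u=0$. Market Q has $\vartheta=3+\delta$. Since $\chi'$ is negative on $[3,4]$, up to $O_{L^2}(n^{-1/2})$ their GATEs are constants satisfying
$$\mathrm{GATE}_P\ge c\delta,\qquad\mathrm{GATE}_Q\le-c\delta. \tag{5}$$

Work in an orthonormal eigenbasis of $-B_3$. A coordinate with eigenvalue $\lambda\in[1,5]$ has spectral density $g_P=(\omega^2+\lambda^2)^{-1}$ under P. Under Q, give $u$ independent stationary Gaussian coordinates. If this coordinate of $u$ has spectral density $\sigma$, then
$$g_Q=\frac{1+\sigma(\omega)}{\omega^2+\lambda'^2},\qquad\lambda'=\lambda+\delta .$$
The choice
$$\sigma_*(\omega)=\frac{\lambda'^2-\lambda^2}{\omega^2+\lambda^2} \tag{6}$$
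makes $g_Q=g_P$. Thus a slowly adjusting market is indistinguishable from a faster one with Ornstein–Uhlenbeck shocks.

## References

Bian, Z., Shi, C., Qi, Z. and Wang, L. (2023). Off-policy evaluation in doubly inhomogeneous environments. arXiv:2306.08719.

Clark, J. M. C. (1991). A local characterization of reciprocal diffusions. In *Applied Stochastic Analysis*. Gordon and Breach.

Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

Farias, V., Li, A., Peng, T. and Zheng, A. (2022). Markovian interference in experiments. *NeurIPS*.

Hall, P. and Van Keilegom, I. (2003). Using difference-based methods for inference in nonparametric regression with time series errors. *JRSS B* 65.

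Hu, Y. and Wager, S. (2022). Switchback experiments under geometric mixing. arXiv:2209.00197.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Ikeda, N. and Watanabe, S. (1989). *Stochastic Differential Equations and Diffusion Processes*, 2nd ed. North-Holland.

Johari, R., Li, H., Liskovich, I. and Weintraub, G. Y. (2022). Experimental design in two-sided platforms: an analysis of bias. *Management Science* 68.

Johari, R., Peng, T. and Xing, W. (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Krener, A. J. (1988). Reciprocal diffusions and stochastic differential equations of second order. *Stochastics* 24.

Luo, S., Yang, Y., Shi, C., Yao, F., Ye, J. and Zhu, H. (2024). Policy evaluation for temporal and/or spatial dependent experiments. *JRSS B* 86.

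Munro, E., Kuang, X. and Wager, S. (2025). Treatment effects in market equilibrium. *American Economic Review* 115.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statistical Science* 25.

Pennig, L., Mogensen, S. W. and Kilbertus, N. (2026). Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.

Shi, C., Zhu, J., Shen, Y., Luo, S., Zhu, H. and Song, R. (2022). Off-policy confidence interval estimation with confounded Markov decision process. arXiv:2202.10589.

Shirani, S. and Bayati, M. (2024). Causal message-passing for experiments with unknown and general network interference. *PNAS* 121.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Wei, S., Xie, Y. and Rahnev, D. (2021). Inferring serial correlation with dynamic backgrounds. arXiv:2101.10962.

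Xu, Y., Zhu, J., Shi, C., Luo, S. and Song, R. (2023). An instrumental variable approach to confounded off-policy evaluation. arXiv:2212.14468.

Yu, S., Fang, S., Peng, R., Qi, Z., Zhou, F. and Shi, C. (2024). Two-way deconfounder for off-policy evaluation in causal reinforcement learning. arXiv:2412.05783.

Yu, S., Li, T., Lu, Y., Shi, C., Zhou, F., Zou, Z., Zhen, P. and Zhu, H. (2026). Global average treatment effects for individualized randomization experiments with aggregate data. arXiv:2605.26532.

# Appendix

## A Proofs of Propositions and Theorems

### A.1 Proof of Theorem 3.4

Let $\mathfrak E$ be the set of deterministic environments satisfying Assumptions 3.1–3.2. It is Polish under locally uniform convergence. By interpolation, $\nabla b$ and $\nabla^2b$ are jointly continuous and depend continuously on $b$.

Fix $\gamma\in(1/2,\beta)$ and define
$$L_j=\sup_{t\in[j,j+1]}\|b(t,\cdot)\|_*+\sup_{t\ne u\in[j,j+1]}\frac{\|b(t,\cdot)-b(u,\cdot)\|_*}{|t-u|^\gamma},\qquad N(\mathcal E)=|X_0|^2+\sum_{j\ge0}2^{-j}e^{c_0L_j^2}.$$
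Under Assumption 3.3, the largest dyadic increment of level $k$ in $[j,j+1]$ has sub-Gaussian norm at most $C\sqrt{k+1}\,2^{-k\beta}$. Summing with weights $2^{k\gamma}$ gives $\sup_j\|L_j\|_{\psi_2}\le C$. We can therefore fix $c_0>0$ such that $\mathbb EN\le C$ on $\mathcal M_\beta$. The function $N$ is lower semicontinuous, and its sublevel sets are compact by the Arzelà–Ascoli theorem.

We prove the theorem for any two laws on $\mathfrak E$ under which $N$ is integrable. We use two standard consequences of Lusin's separation theorem on standard Borel spaces (Kechris, 1995):

- A Borel function that is constant on the level sets of a Borel map is a Borel function of that map.
- A countable family of Borel sets that separates points generates the Borel $\sigma$-field.

The pair $(X_0,\Sigma)$ is a function of the path, through its initial value and quadratic variation. We may thus condition on it. It remains to treat fixed $(x_0,\Sigma)$ and two laws $\pi,\pi'$ of $b$, both integrating $N$, that induce the same law of $X$. We restrict attention to fields with $N<\infty$.

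Fix an integer $T\geq 1$ and put $L=1+\sum_{j<T}L_j$. For some $c>0$, $e^{cL^2}$ is integrable under both laws. Constants below may depend on $T$ and on the paths chosen, but not on $b$. Set
$$q=\Sigma^{-1}b,\qquad v=\tfrac12(b\cdot q+\operatorname{div}b),\qquad A_b(z)=\int_z(q\cdot dx-v\,dt),$$
where the integral is along the graph of a path $z$ on $[0,T]$.

**Step 1: An identity along Lipschitz paths.** We claim that, for every Lipschitz $z$ starting at $x_0$,
$$\int e^{A_b(z)}\,\pi(db)=\int e^{A_b(z)}\,\pi'(db). \tag{7}$$
Let $\mathbb Q$ be the law of (1) with zero drift. By Girsanov's theorem for drifts of linear growth, the law with drift $b$ has density
$$\Lambda_b=\exp\Big(\int_0^Tq\cdot dX-\frac12\int_0^Tb\cdot q\,dt\Big).$$
Hence $\int\Lambda_b\,d\pi=\int\Lambda_b\,d\pi'$, $\mathbb Q$-almost surely.

We integrate this equality under the equivalent law $\mathbb Q_\lambda$ of $X=z+\zeta$, where $d\zeta=-\lambda\zeta\,dt+\Sigma^{1/2}dW$ and $\zeta_0=0$. The covariance operator of $\zeta$ on $L^2[0,T]$ has norm at most $K\lambda^{-2}$ and trace at most $C\lambda^{-1}$. Therefore, for every fixed $C_1$,
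$$\limsup_{\lambda\to\infty}\mathbb E\exp\Big(C_1\lambda\int|\zeta|^2dt\Big)<\infty. \tag{8}$$
Write $\widetilde q_t=q(t,X_t)-q(t,z_t)$, so that $|\widetilde q|\le C|\zeta|$. Then $\log\Lambda_b$ is the sum of
$$I_1=\int(q\cdot\dot z-\tfrac12b\cdot q)(t,X_t)\,dt,\qquad I_2=\int q(t,z_t)\cdot d\zeta,$$
$$I_3=\int\widetilde q\cdot\Sigma^{1/2}dW,\qquad I_4=-\lambda\int\widetilde q\cdot\zeta\,dt .$$
We consider these terms as $\lambda\to\infty$.

- Completing the square gives $I_1\le C$. Also, $I_1$ converges in probability to the same integral with $X$ replaced by $z$.
- With $g(t)=q(t,z_t)$, the term $I_2$ is the integral of $g(u)-\lambda\int_u^Te^{-\lambda(t-u)}g(t)\,dt$ against $\Sigma^{1/2}dW_u$. This integrand is bounded by $CL(\lambda^{-\gamma}+e^{-\lambda(T-u)})$. Thus $I_2$ is centered Gaussian with variance at most $CL^2/\lambda$.
- The quadratic variation of $I_3$ is at most $C\int|\zeta|^2$, so $I_3\to0$.
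- We have $|I_4|\le C\lambda\int|\zeta|^2$. Moreover, $I_4$ differs from $-\lambda\int\zeta^\top\nabla q(t,z_t)\zeta\,dt$ by $O(\lambda\int|\zeta|^3)\to0$. This quadratic form has variance $O(1/\lambda)$, and $\lambda\mathbb E\zeta_t\zeta_t^\top\to\Sigma(t)/2$ boundedly. Hence $I_4\to-\frac12\int\operatorname{div}b(t,z_t)\,dt$.

It follows that $\Lambda_b\to e^{A_b(z)}$ in probability. Hölder's inequality, (8), and $\mathbb Ee^{6I_3}\le(\mathbb Ee^{72\langle I_3\rangle})^{1/2}$ give $\mathbb E_{\mathbb Q_\lambda}\Lambda_b^2\le Ce^{CL^2/\lambda}$ for large $\lambda$. This supplies uniform integrability jointly in $b$ and the path, and proves (7).

Identity (7) extends to paths with finitely many instantaneous straight moves, where a move at time $t$ contributes the line integral of $q(t,\cdot)$. Indeed, such a path is approximated by Lipschitz paths of bounded length, along which $A_b\le CL$, so dominated convergence applies.

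**Step 2: Random splicing.** Let $z^0,\dots,z^k$ be Lipschitz paths from $x_0$ to a common endpoint $y$. Put $J_i(b)=A_b(z^i)-A_b(z^0)$, and divide $[0,T]$ into cells $[t_j,t_{j+1}]$ of length $\Delta\le 1$.

The $i$-th *detour* on cell $j$ moves instantaneously from $z^0$ to $z^i$, follows $z^i$, and moves back at the end of the cell. Let $J_{ij}$ be its contribution to $A_b$ minus that of $z^0$ on the cell.

Let $G_i(t)$ be the line integral of $q(t,\cdot)$ from $z^0_t$ to $z^i_t$. The two moves contribute $G_i(t_j)-G_i(t_{j+1})$. The function $G_i$ is $\gamma$-Hölder with constant $CL$ and vanishes at $0$ and $T$. Also, $|q|+|\nabla v|\le CL$ on bounded sets. Consequently,
$$|J_{ij}|\le CL\Delta^\gamma,\qquad\sum_jJ_{ij}=J_i .$$
Choose a detour independently on each cell, with probabilities $u_0,\dots,u_k$, and call the resulting path $z^*$. Jensen's inequality and Hoeffding's lemma give
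$$1\le\frac{\mathbb E\,e^{A_b(z^*)}}{\exp\{A_b(z^0)+\sum_{i\ge1}u_iJ_i(b)\}}\le\exp(CL^2\Delta^{2\gamma-1}),$$
where the expectation is over the detours.

Apply (7) to $z^*$, average, and let $\Delta\to0$. The denominator is at most $e^{CL}$ and $\gamma>1/2$, so dominated convergence yields
$$\int e^{\sum_iu_iJ_i(b)}e^{A_b(z^0)}\,\pi(db)=\int e^{\sum_iu_iJ_i(b)}e^{A_b(z^0)}\,\pi'(db).$$
This holds for $(u_1,\dots,u_k)$ in a set with nonempty interior. By uniqueness of Laplace transforms, $(J_1,\dots,J_k)$ has the same distribution under the finite measures $e^{A_b(z^0)}\pi(db)$ and $e^{A_b(z^0)}\pi'(db)$.

**Step 3: Identification up to Doob transforms.** Write $b\sim_Tb'$ if there is a function $\phi$ on $[0,T]\times\mathbb R^p$ with
$$\nabla\phi=q'-q,\qquad\partial_t\phi=v-v'. \tag{9}$$
Fix $y$. Take a sequence $z^0,z^1,\dots$ that is $W^{1,1}$-dense among Lipschitz paths from $x_0$ to $y$, and put $J=(J_i)_{i\ge1}$.

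We claim that $J(b)=J(b')$ if and only if $b\sim_Tb'$. The "if" direction is immediate. Conversely, if $J(b)=J(b')$, then $A_{b'}-A_b$ is constant over all paths from $x_0$ to $y$, including those with instantaneous moves. Appending a common continuation shows that its partial integral from $(0,x_0)$ to $(t,x)$ does not depend on the path. This partial integral satisfies (9).

Under (9), Itô's formula gives $\Lambda_{b'}=\Lambda_b\exp\{\phi(T,X_T)-\phi(0,x_0)\}$. Define
$$p_b(y)=\limsup_{k\to\infty}\frac{\mathbb P_b(|X_T-y|<1/k)}{\operatorname{vol}\{x:|x|<1/k\}},$$
a jointly Borel version of the density of $X_T$. Since $\phi$ is continuous, $p_{b'}(y)=p_b(y)e^{\phi(T,y)-\phi(0,x_0)}$ for every $y$. Thus $p_b(y)e^{-A_b(z^0)}$ is constant on equivalence classes.

Let $\mathcal G_T$ be the $\sigma$-field of Borel unions of equivalence classes. For $\Gamma\in\mathcal G_T$, the function $\mathbf 1_\Gamma(b)\,p_b(y)e^{-A_b(z^0)}$ is a nonnegative Borel function of $J(b)$. Step 2 therefore gives
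$$\int_\Gamma p_b(y)\,\pi(db)=\int_\Gamma p_b(y)\,\pi'(db).$$
Integrating over $y$ shows that $\pi=\pi'$ on $\mathcal G_T$.

**Step 4: Stability removes the ambiguity.** Suppose that $b\sim_Tb'$ for all $T$, and put $g=q'-q$. Then $\nabla g$ is symmetric, and
$$v'-v=b\cdot g+\tfrac12g^\top\Sigma g+\tfrac12\operatorname{tr}(\Sigma\nabla g).$$
Differentiating (9) in $x$ gives
$$(\partial_t+\mathcal A')g=-(\nabla b)^\top g,$$
where $\mathcal A'$ is the generator of the diffusion $X'$ with drift $b'$. Assumption 3.2 implies $(\partial_t+\mathcal A')|g|^2\ge2|g|^2/K$. By Itô's formula,
$$|g(t,x)|^2\le e^{-2(T-t)/K}\,\mathbb E\{|g(T,X'_T)|^2\mid X'_t=x\}.$$
Finiteness of $N$ gives $L_j=O(\sqrt{j+1})$ for both fields. Together with stability, this shows that the expectation grows at most polynomially in $T$. Hence $g=0$ and $b=b'$.

The increasing union $\bigcup_T\mathcal G_T$ is therefore an algebra that contains a countable separating family, obtained from the maps $J$. It generates the Borel $\sigma$-field, so $\pi=\pi'$. ∎

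### A.2 Proof of Proposition 4.1

Let $\Delta(t)=\mathbb E\{Z_1(t)-Z_0(t)\mid\mathcal E\}$ and $x_a=\mathbb E\{X^a-(Z_a,S)\mid\mathcal E\}$. The shocks cancel in the equations for $x_a$, which read
$$\dot x_1=B^1x_1+B_1^\times\Delta,\qquad\dot x_0=B^0x_0-B_0^\times\Delta,\qquad x_a(0)=0 .$$
Since $\dot\psi_a=-e_Y-(B^a)^\top\psi_a$,
$$\frac d{dt}(\psi_1^\top x_1-\psi_0^\top x_0)=w_B^\top\Delta-\{e_Y^\top\Delta+e_Y^\top x_1-e_Y^\top x_0\}.$$
The time average of the expression in braces is the GATE. By stability, the boundary term contributes $O_{L^2}(1/n)$.

Next, write $X=V+G$, where
$$V=\mathbb E(X\mid\mathcal E),\qquad G_t=\int_0^t\Phi(t,u)\Sigma^{1/2}dW_u. \tag{10}$$
The covariance of $G$ decays exponentially. Hence
$$n^{-1}\int_0^nw^\top G\,dt=O_{L^2}(n^{-1/2})\quad\text{for every bounded deterministic }w. \tag{11}$$
This allows us to replace $\Delta$ by $Z_1-Z_0$. ∎

### A.3 Proof of Theorem 5.1

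**Step 1: A nearly unbiased statistic.** For $\mathcal E\in\mathfrak E$, let $\mathbb E_{\mathcal E}$ denote expectation in that environment, and put
$$\tau_\ell(\mathcal E)=\int_\ell^{\ell+1}\mathbb E_{\mathcal E}\{Y^1(t)-Y^0(t)\}\,dt .$$
Let $\mathcal F$ be the linear space of bounded Lipschitz functions of finitely many values of the path. By Gronwall's inequality, $\tau_\ell(\mathcal E)$ and $\mathbb E_{\mathcal E}F$ are continuous in $\mathcal E$, and $|\tau_\ell|\le C_\ell N^{1/2}$.

Let $\mathcal K$ be the set of pairs of finite nonnegative measures on $\mathfrak E$ with $\int N\,d(\pi+\pi')\le1$. It is convex, and weakly compact by Prokhorov's theorem. The function
$$\mathcal D(F;\pi,\pi')=\int\{\tau_\ell(\mathcal E)-\mathbb E_{\mathcal E}F\}\,d(\pi-\pi')$$
is affine and continuous in $F$ under the supremum norm. It is also affine and continuous on $\mathcal K$, because $\tau_\ell$ is uniformly integrable there. Sion's (1958) minimax theorem gives
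$$\inf_{\mathcal F}\sup_{\mathcal K}\mathcal D=\sup_{\mathcal K}\inf_{\mathcal F}\mathcal D .$$

The inner infimum on the right is $-\infty$ unless $\pi$ and $\pi'$ induce the same measure on paths. In that case they have equal mass, and Appendix A.1 gives $\pi=\pi'$. Both sides therefore equal zero.

Now take one measure to be a point mass of size $1/N(\mathcal E)$ and the other to be zero, in either order. For every $\eta'>0$, we obtain $F\in\mathcal F$ such that
$$|\mathbb E_{\mathcal E}F-\tau_\ell(\mathcal E)|\le\eta'N(\mathcal E)\qquad\text{whenever }N(\mathcal E)<\infty. \tag{12}$$
Choose an integer $T>\ell$ that exceeds all times used by $F$.

**Step 2: Averaging along one trajectory.** Put $\mathcal E_d=(X_d,\Sigma(d+\cdot),b(d+\cdot,\cdot))$. Stability and Assumption 3.3 bound the second moments of $X_t$ and $X^a_t$ uniformly in $t$. Hence $\sup_d\mathbb EN(\mathcal E_d)\le C$. We make four successive replacements in the estimator.

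1. Replace $X^{(m)}$ by $X$. This costs $C_Fm^{-1/2}$ in $L^1$, since $F$ is Lipschitz.
2. Replace $F(X_{d+\cdot})$ by $\mathbb E_{\mathcal E_d}F$, its conditional mean given $\mathcal E$ and the path up to time $d$. The differences are bounded, centered, and uncorrelated at lags of at least $T$. This costs $C_Fn^{-1/2}$.
3. Replace $\mathbb E_{\mathcal E_d}F$ by $\tau_\ell(\mathcal E_d)$. By (12), this costs $C\eta'$.
4. Replace $\tau_\ell(\mathcal E_d)$ by $\tau_{d+\ell}(\mathcal E)$. The corresponding deployments have the same coefficients after time $d$ and differ only in their states at time $d$. Couple them with the same noise. By Assumption 3.2, this costs $Ce^{-\ell/K}$.

The resulting average differs from $\mathrm{GATE}=n^{-1}\sum_{d<n}\tau_d(\mathcal E)$ by $O(T/n)$ in $L^1$. Choosing $\ell$ large and $\eta'$ small proves (i).

**Step 3: Impossibility.** Use Example 6.1 with $\delta=1$ and $\sigma=\sigma_*$. The shock is a Gaussian Ornstein–Uhlenbeck process, whose increments have sub-Gaussian norm at most $C\min(1,|t-u|^{1/2})$. Both markets thus belong to $\mathcal M_\beta$ for every $\beta\le1/2$. Their paths have the same law, and (5) proves (ii). ∎

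### A.4 Proof of Theorem 5.2: upper bound

**Lemma A.1.** *There exist kernels satisfying (4).*

*Proof.* We must show that the six linear functionals in (4) are independent. Suppose that $\mathcal W\otimes\mathcal W$ annihilates $g=(x-y)_+P(x,y)$, where $P\ne0$ has degree at most two. The space $\mathcal W$ is closed under $k\mapsto k(\cdot/M)$ for positive integers $M$. Each homogeneous part of $g$ is therefore annihilated, and we may take $P$ homogeneous.

By homogeneity, $g$ is also annihilated by $k(Mx)k'(My)$ for all $k,k'\in\mathcal W$. Take $k,k'$ to be arbitrary translates of the $r$-th difference of $\mathbf 1_{[0,1)}$ within $\mathcal W$, and let $M\to\infty$. We obtain $\partial_x^r\partial_y^rg=0$ as a distribution on the open quadrant.

Write $P=(x-y)^jP_1$, where $j\le2$ and $P_1$ does not vanish identically on the diagonal. Since $r\ge2$, the distribution $\partial_x^r\partial_y^rg$ contains the derivative of order $2r-j-2\geq0$ of the Dirac mass on the diagonal. This is its most singular term, and its coefficient is $(-1)^r(j+1)!\,P_1(x,x)\not\equiv0$. This is a contradiction. ∎

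**Lemma A.2.** *For $\theta,\theta'\in\Theta$,*
$$\|B-B'\|_2+|\Sigma-\Sigma'|\le C\|h^\theta-h^{\theta'}\|_\diamond+C\epsilon^{2\beta}.$$

*Proof.* Denote the left side by $d$. The function $\Psi(x)=xH_\theta(t+x,t)$ satisfies
$$\Psi(0)=0,\qquad\frac{d\Psi}{dx}=B(t+x)\Psi(x)+\Sigma\Phi(t,t+x)^\top .$$
Put $c_l^\theta(t)=\Psi^{(l+1)}(0)$ and $M=B\Sigma$. Differentiation gives
$$c_0=\Sigma,\qquad c_1=M-M^\top,\qquad c_2=\dot M+\dot c_1+c_1\Sigma^{-1}c_1+M^\top\Sigma^{-1}M. \tag{13}$$
The last identity is a Riccati equation for $M$. We first show that it can be inverted stably.

Let $\Delta$ denote the value at $\theta'$ minus the value at $\theta$, and set $E=\Delta M$. Subtract the two versions of (13) and use $E^\top=E-\Delta c_1$. This yields
$$\dot E+\Sigma'B'^\top\Sigma'^{-1}E+E\Sigma^{-1}B\Sigma=\dot R,\qquad R(t)=\int_0^t(\Delta c_2+\varrho)-\Delta c_1(t),$$
where $\varrho$ is periodic and $|\varrho|\le C(|\Delta c_0|+|\Delta c_1|)$. By periodicity, $\|R\|_{L^2[j,j+1]}\le C(1+j)\|\Delta c\|_\diamond$.

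Define the linear map
$$\Xi_{u,t}[A]=\Sigma'\Phi'(u,t)^\top\Sigma'^{-1}A\,\Sigma^{-1}\Phi(u,t)\Sigma,$$
where $\Phi'$ is the transition matrix of $B'$. Then $\frac d{du}\Xi_{u,t}[E(u)]=\Xi_{u,t}[\dot R(u)]$. By stability, $\Xi_{u,t}$ and $\partial_u\Xi_{u,t}$ have norm at most $Ce^{-2(u-t)/K}$ for $u\ge t$. Integrating over $[t,\infty)$ and then by parts gives
$$E(t)=R(t)+\int_t^\infty(\partial_u\Xi_{u,t})[R(u)]\,du .$$
Hence $d\le C\|\Delta c\|_\diamond$.

We next compare $\Delta c$ with $\Delta h$. Expand $\Delta H$ to second order at $(\underline t,\underline t)$ and apply (4). The third derivatives of $\Delta H$ near the diagonal, and the first derivatives of $\Delta c_l$, are bounded by $C(\|\Delta B\|_{C^2}+|\Delta\Sigma|)$. Therefore
$$\sup_t|\Delta h_l(t)-\Delta c_l(t)|\le C\epsilon(\|\Delta B\|_{C^2}+|\Delta\Sigma|)\le C\epsilon\,d^{1-3/s}.$$
The last step uses the Sobolev embedding $H^3\subset C^2$ and interpolation between $L^2$ and $H^s$ on the circle.

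Thus $d\le C\|\Delta h\|_\diamond+C\epsilon d^{1-3/s}$. Young's inequality gives $d\le C\|\Delta h\|_\diamond+C\epsilon^{s/3}$, and $s/3\ge2\beta$. ∎

**Step 1: Bias of the moments.** Use the decomposition (10), in which $V$ and $G$ are independent. Since $\dot V=BV+U$, stability shows that $V$ has bounded $C^{\beta+1}$ norm as an $L^4$-valued function. For each of the finitely many filters $k\in\mathcal W$ appearing in the kernels, it follows that
$$\Big\|\int k(x)V_{t+\epsilon x}\,dx\Big\|_{L^4}\le C\epsilon^{\beta+1}. \tag{14}$$
The part of $\widehat h_l$ that is quadratic in $V$ is thus $O_{L^2}(\epsilon^{2\beta+1-l})$.

With $P(t)=\mathbb EG_tG_t^\top$, direct calculation gives, for all $t,u\ge0$,
$$\mathbb EG_tG_u^\top=P(t)\Phi(u,t)^\top-(t-u)_+H_\theta(t,u). \tag{15}$$
The first term has a bounded derivative $\partial_t^r\partial_u^r$ for $|t-u|\le\ell_0$, so filtering reduces it to $O(\epsilon^{2r})$. The second term contributes exactly $h^\theta_l$. Because $r\ge\beta+1$ and $l\le2$, all these errors are $O(\epsilon^{2\beta-1})$.

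**Step 2: Variance of the moments.** Collect the Gaussian vectors $\int k(x)G_{t_i+\epsilon x}\,dx$ over all filters and all grid points $t_i=d+\underline t$. Each has variance $O(\epsilon)$, since $\int k=0$. Each window overlaps a bounded number of others. For disjoint windows, (15) bounds the covariance by $C\epsilon^{2r}e^{-|t_i-t_j|/K}$. Summing rows shows that the joint covariance matrix has operator norm $O(\epsilon)$.

A sum of same-window products with weights $a_i$ therefore has variance at most $C\epsilon^2\sum a_i^2$. The cross terms between $G$ and $V$ are centered and obey the same bound, by conditioning on $V$ and using (14).

For $\widehat h_l(t)$, there are $n'$ weights of size $O(n^{-1}\epsilon^{-l-1})$. This gives variance $O(n^{-1}\epsilon^{-2})$ when $l\le1$. For $\int_0^t\widehat h_2$, there are $O(n/\epsilon)$ weights of size $O(n^{-1}\epsilon^{-2})$, giving variance $O(n^{-1}\epsilon^{-3})$. Since $\epsilon\ge n^{-1/(4\beta+1)}$,
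$$\mathbb E\|\widehat h-h^\theta\|_\diamond^2\le C(\epsilon^{4\beta-2}+n^{-1}\epsilon^{-3})\le C\epsilon^{4\beta-2}.$$
By construction, $\|h^{\widehat\theta}-h^\theta\|_\diamond\le2\|\widehat h-h^\theta\|_\diamond+1/n$. Lemma A.2 now gives
$$\mathbb E\|\widehat B-B\|_2^2\le C\epsilon^{4\beta-2}. \tag{16}$$

**Step 3: The plug-in estimator.** Variation of constants gives $\|w_{\widehat B}-w_B\|_2\le C\|\widehat B-B\|_2$. The derivative of $\widetilde I$ is a bounded linear combination of nearby interval averages, so its second moment is bounded. By (16) and the Cauchy–Schwarz inequality, replacing $\widehat B$ by $B$ costs $O(\epsilon^{2\beta-1})$.

In view of (3), it remains to bound $n^{-1}\int w_B^\top d(\widetilde I-I)$. The part due to $G$ is $O_{L^2}(n^{-1/2})$ by (11). For the part due to $V$, integrate by parts to obtain $-n^{-1}\int\dot w_B^\top(\widetilde I-I)\,dt$. The primitive of $V$ has smoothness $\beta+2$, so its interpolation error is $O_{L^2}(m^{-\beta-2})$.

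The total error is at most $C(\epsilon^{2\beta-1}+m^{-\beta-2}+n^{-1/2})$. This is $O(\rho_{n,m})$, because $\epsilon\le n^{-1/(4\beta+1)}+1/m$. ∎

### A.5 Proof of Theorem 5.2: lower bound

We construct three pairs of markets. The first two use Example 6.1 with $\Omega\ge1$,
$$\delta=\Omega^{1-2\beta},\qquad0\le\sigma(\omega)\le\frac{C\delta}{1+\omega^2}\mathbf 1\{|\omega|\le\Omega\}. \tag{17}$$
The squared $C^\beta$ norm of the Gaussian shock is then at most
$$C\int(1+|\omega|)^{2\beta}\sigma(\omega)\,d\omega\le C\delta\Omega^{2\beta-1}=C,$$
so both markets lie in $\mathcal L_\beta$. If the Kullback–Leibler divergence between their data is bounded, the Bretagnolle–Huber inequality and (5) give
$$R_{n,m}(\mathcal L_\beta)\ge c\delta-Cn^{-1/2}. \tag{18}$$

**Step 1: Confounding.** Take $\Omega=n^{1/(4\beta+1)}$ and $\sigma=\sigma_*\mathbf 1\{|\omega|\le\Omega\}$, with $\sigma_*$ from (6). In each eigendirection, $g_Q=(1-\kappa)g_P$, where
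$$\kappa(\omega)=\frac{\lambda'^2-\lambda^2}{\omega^2+\lambda'^2}\mathbf 1\{|\omega|>\Omega\}\in[0,3/4].$$
Let $x$ be the centered coordinate. Choose a basis $\int_0^n\varphi_kx\,dt$ of the observed linear functionals that is orthonormal under P and orthogonal under Q. Its variances under Q are $1-d_k$, where
$$d_k=\frac1{2\pi}\int\kappa g_P|\widehat\varphi_k|^2\,d\omega\in[0,3/4].$$
The divergence is $\frac12\sum_k\{-d_k-\log(1-d_k)\}\le C\sum_kd_k^2$. By Jensen's inequality, $d_k^2\le(2\pi)^{-1}\int\kappa^2g_P|\widehat\varphi_k|^2$.

The squared Cameron–Martin norm of the stationary Ornstein–Uhlenbeck process on $[0,n]$ is $2\lambda|h(0)|^2+\int_0^n|\dot h+\lambda h|^2$. Bessel's inequality applied to $h(t)=e^{i\omega t}$ gives
$$\sum_k|\widehat\varphi_k(\omega)|^2\le2\lambda+n(\omega^2+\lambda^2).$$
The divergence is therefore at most $Cn\int\kappa^2\le Cn\delta^2\Omega^{-3}=C$. The coordinates are independent, so (18) holds with $\delta=n^{-(2\beta-1)/(4\beta+1)}$.

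**Step 2: Aggregation hides the feedback.** Take $\Omega=\pi m$ and put $\omega_k=\omega+2\pi mk$. If a process has spectral density $g$, its interval averages have, at frequency $\omega/m$ with $|\omega|\le\pi m$, spectral density proportional to
$$\frac{\sin^2(\omega/2m)}{\omega^2}\sum_{k\in\mathbb Z}\frac{\omega^2}{\omega_k^2}\,g(\omega_k).$$
The data therefore have the same law under P and Q if
$$\sigma(\omega)=\mathbf 1\{|\omega|\le\pi m\}\,(\omega^2+\lambda'^2)\sum_k\frac{\omega^2}{\omega_k^2}\Big(\frac1{\omega_k^2+\lambda^2}-\frac1{\omega_k^2+\lambda'^2}\Big).$$
The term $k=0$ contributes $\sigma_*$. Since $|\omega_k|\ge\pi m|k|$, the others contribute a nonnegative amount at most $C\delta m^{-2}$. Thus (17) holds, and (18) follows with $\delta=(\pi m)^{1-2\beta}$.

**Step 3: Aggregation hides the group difference.** Take $\Sigma=I$ and $B(t)=-3I+\cos(2\pi t)\,e_{Y_1}e_{Y_0}^\top$, where $e_{Y_a}$ selects $Y_a$. This satisfies Assumption 3.1, because $Y_0$ is a function of $(Z_1,\bar Z)$. The weight is $w_B=\{1+\psi(t)\cos2\pi t\}e_Y$ for a smooth positive function $\psi$, so it is not constant.

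Let the first market have $X_0=0$ and $U=0$. For the second, set
$$y(t)=m^{-\beta-2}(1-\cos2\pi mt)\,\dot w_B(t),\qquad x=(\dot y,0,0),\qquad U=\dot x-Bx,$$
again with $X_0=0$. This shock has bounded $C^\beta$ norm and shifts the path by exactly $x$. Since $y$ vanishes on the observation grid, the interval averages are unchanged.

By (3), the two GATEs, which are deterministic, differ by
$$\int_0^1w_B^\top\dot y\,dt+O(n^{-1/2})=-m^{-\beta-2}\int_0^1(1-\cos2\pi mt)|\dot w_B|^2dt+O(n^{-1/2}).$$
The last integral is positive for every $m$ and has a positive limit. Hence $R_{n,m}(\mathcal L_\beta)\ge cm^{-\beta-2}-Cn^{-1/2}$.

Taking the largest of the three bounds gives $R_{n,m}(\mathcal L_\beta)\ge c\rho_{n,m}-Cn^{-1/2}$. Since $(2\beta-1)/(4\beta+1)<1/2$, the last term is absorbed for $n\ge n_0$, uniformly in $m$. ∎
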